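# Inadmissibility and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heavy-tailed location models, the uniform prior predictive density based on one observation can be inadmissible under Kullback–Leibler loss in $\mathbb R^1$ and $\mathbb R^2$. We ask how many observations remove this effect. We prove that every location family with finite one-observation risk has a critical sample size, possibly infinite, and that a recurrence criterion determines it to within one. For every symmetric infinitely divisible law in this class, admissibility with two observations is equivalent to recurrence of the Lévy process. For spherically symmetric unimodal laws, we give a necessary and sufficient integral test at every sample size $n\ge2$. For stable and Student laws of index $\alpha$ in $\mathbb R^d$, the test reads $d\le\min\{2,(n-1)\alpha\}$. Thus the bivariate Cauchy model needs exactly three observations.

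*MSC2020:* Primary 62C15; secondary 60J46, 60G50, 62C10.

*Keywords:* Admissibility, Dirichlet form, sample size, stable distribution, Bayesian predictive distribution.

## 1. Introduction

Admissibility of an equivariant procedure and recurrence of a random motion tend to fail in the same dimension. For the normal mean this is dimension three (Stein, 1956), and Brown (1971) explained the coincidence by attaching a diffusion to the estimation problem. Johnstone (1984) treated Poisson means through birth and death processes. Eaton (1992) attached a symmetric Markov chain to a general model and improper prior, and derived admissibility from its recurrence in the decision problems that he called quadratically regular.

Under Kullback–Leibler (KL) loss, the uniform prior predictive density is admissible exactly when $d\le2$ in normal models (Komaki, 2001; Brown, George and Xu, 2008). The same holds for Gamma models on the logarithmic scale (Li and Komaki, 2026). Takanashi and McAlinn (2023, 2026) argued that heavy tails lower the critical dimension. From the transience of an associated Lévy process, they concluded that the predictive density is inadmissible for the Cauchy law in the plane, and for stable laws of index $\alpha<1$ on the line.

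These conclusions concern a single observation. In normal and Gamma models that is no restriction, because sufficiency reduces a sample to one observation. A Cauchy or stable sample has no such reduction. Does the low-dimensional inadmissibility survive a larger sample? If not, how many observations remove it?

We show that once admissibility is reached, further observations never destroy it. For a symmetric law with a transient process, the second observation is never enough. For unimodal laws we find the exact answer: a sample of size $n\ge2$ is governed by the random walk whose step is the shortest of $n-1$ errors. The main tool is an inequality that bounds the KL Bayes risk difference for $n$ observations by the Dirichlet form for $n-1$.

### 1.1. Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\tilde g$ for the unitary Fourier transform of $g\in L^2(\mathbb R^d)$. For a random variable $U\ge0$, $\operatorname{Ent}(U)=E[U\log U]-EU\log EU$. The sample $x$ with its $i$th member deleted is $x_{-i}$. We put $\omega(r)=\min\{1,r^2\}$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$ and $d$, except in Corollary 2.1, the examples and Section 5.

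## 2. Main Results

### 2.1. Bayes risk difference for a sample

Let $\xi_1,\xi_2,\dots$ be independent with density $f$ on $\mathbb R^d$, and let $X_i=\theta+\xi_i$. We observe $X=(X_1,\dots,X_n)$ and predict $Y=(X_{n+1},\dots,X_{n+m})$, whose density is $p_\theta(y)=\prod_jf(y_j-\theta)$. The integer $m\ge1$ is arbitrary and fixed. A predictive density $\hat p$ has risk
$$R(\theta,\hat p)=E_\theta\,\mathsf{KL}\big(p_\theta\,\|\,\hat p(\cdot\mid X)\big).$$
It is admissible if no predictive density has a risk that is nowhere larger and somewhere smaller.

The uniform prior gives the marginal density, posterior and predictive density
$$M_n(x)=\int\prod_{i\le n}f(x_i-\theta)\,d\theta,\qquad \Pi_x(d\theta)=\frac{\prod_{i\le n}f(x_i-\theta)\,d\theta}{M_n(x)},\qquad \hat p_n(y\mid x)=\frac{M_{n+m}(x,y)}{M_n(x)}.$$
The function $M_n$ is translation invariant, and $M_n(0,\cdot)$ is the density of $Z=(\xi_2-\xi_1,\dots,\xi_n-\xi_1)$. Hence $0<M_n(X)<\infty$ almost surely, for every $\theta$.

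Let $q$ be the density of $\xi_2-\xi_1$. Our standing assumption is that the problem with $n=m=1$ has finite risk:
$$R_1:=E\log\frac{f(\xi_2)}{q(\xi_2-\xi_1)}<\infty.\tag{A}$$
This holds, for example, if $f$ is bounded and $E\log(1+|\xi_1|)<\infty$, since $f$ and $q$ then have finite differential entropies. Under (A), every $\hat p_n$ has finite constant risk (Lemma 4.2).

For an integrable prior density $\pi$, the Bayes rule is $\hat p_n^\pi(y\mid x)=\hat p_n(y\mid x)\,\Pi_{(x,y)}\pi/\Pi_x\pi$. For $w\ge0$, put $\mathcal H_x(w)=\operatorname{Ent}(\Pi_{(x,Y)}w)$, where $Y\sim\hat p_n(\cdot\mid x)$. The Bayes risk difference is then
$$\Delta_n(\pi):=\int\{R(\theta,\hat p_n)-R(\theta,\hat p_n^\pi)\}\,\pi(\theta)\,d\theta=\int\mathcal H_x(\pi)\,M_n(x)\,dx.\tag{1}$$
We use the method of Blyth (1951) in the following form.

**Lemma 2.1.** *If $\hat p_n$ is inadmissible, there are a ball $B$ and $\varepsilon>0$ such that $\Delta_n(\pi)\ge\varepsilon\int_B\pi$ for every integrable prior density $\pi$.*

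*Proof.* See Appendix B. ∎

### 2.2. Dirichlet forms and the critical sample size

Starting from $\theta$, draw a sample $X$ of size $n$, and then draw $\theta'$ from $\Pi_X$. This is Eaton's chain. In a location family it is a symmetric random walk, which we call the *$n$-sample walk*. Its Dirichlet form is
$$\mathcal E_n(g)=\int\operatorname{Var}_{\Pi_x}(g)\,M_n(x)\,dx,\qquad g\in L^2(\mathbb R^d).$$
Our first result needs no assumption on $f$ beyond (A).

**Theorem 2.2.** *For $n\ge2$ and every integrable prior density $\pi$,*
$$\Delta_n(\pi)\le(2mR_1+8n+6)\,\mathcal E_{n-1}(\sqrt\pi).$$

Let $n_0\le\infty$ be the least $n$ for which the $n$-sample walk is recurrent.

**Theorem 2.3.** *There is $n^*\in\{n_0,n_0+1\}$ such that $\hat p_n$ is admissible if and only if $n\ge n^*$.*

**Theorem 2.4.** *If $f(x)=f(-x)$, then $\hat p_2$ is admissible if and only if the random walk with step density $q$ is recurrent. If $f$ is also infinitely divisible, this is equivalent to recurrence of its Lévy process.*

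Takanashi and McAlinn state such an equivalence for one observation. They derive it from an identity between $\Delta_1(\pi)$ and the energy of the square root of the marginal density. We do not use that identity, which cannot hold exactly. For the model $N(\theta,1)$, the prior $N(0,\tau)$ and $m=1$, the Bayes risk difference is $\frac12\log\frac{2\tau+2}{2\tau+1}$, whereas the Brownian energy is proportional to $1/(\tau+1)$.

Theorem 2.2 is closer to the inequality of Eaton (1992). The difficulty under KL loss is that entropy is not bounded by a multiple of variance. The theorem shows that one extra observation compensates for the difference.

### 2.3. An integral test for unimodal distributions

Call $f$ *unimodal* if $f(x)$ is a nonincreasing function of $|x|$. Put $T(r)=P(|\xi_1|>r)$ and
$$\varrho=\min_{i\le n-1}|\xi_i|,\qquad K(\tau)=E\,\omega(\tau\varrho)=2\tau^2\int_0^{1/\tau}sT(s)^{n-1}ds.$$

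**Theorem 2.5.** *Let $f$ be unimodal and $n\ge2$. For all real $g\in L^2(\mathbb R^d)$ and all integrable prior densities $\pi$,*
$$\mathcal E_n(g)\asymp\mathcal K(g):=\int|\tilde g(t)|^2K(|t|)\,dt,\qquad \Delta_n(\pi)\lesssim(1+mR_1)\,\mathcal E_n(\sqrt\pi).\tag{2}$$
*Moreover, admissibility of $\hat p_n$ and recurrence of the $n$-sample walk are each equivalent to*
$$\int_1^\infty\frac{dr}{r^{d-1}\int_0^r sT(s)^{n-1}\,ds}=\infty.\tag{3}$$

No regularity of the tail is required, and the constants in (2) do not depend on $f$.

**Corollary 2.1.** *Let $f$ be an isotropic stable density of index $0<\alpha<2$, or a spherical Student density with $\alpha>0$ degrees of freedom. For $n\ge2$, $\hat p_n$ is admissible if and only if*
$$d\le\min\{2,(n-1)\alpha\}.$$
*If $\alpha<d\le2$, then $n^*=1+\lceil d/\alpha\rceil$. In particular:*

- *For the bivariate Cauchy law, $\hat p_n$ is inadmissible for $n=1,2$ and admissible for $n\ge3$.*
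- *For the symmetric stable law on the line with $\alpha<1$, $\hat p_n$ is admissible exactly when $n\ge1+1/\alpha$.*

**Corollary 2.2.** *For the density $f(x)=(e+|x|)^{-1}\log^{-3}(e+|x|)$ on the line, $\hat p_n$ has finite risk and is inadmissible for every $n$.*

The exponent $n-1$ may be compared with Jurečková (1981), who showed that the tails of an equivariant estimator decay at most $n$ times as fast as those of $f$, on the logarithmic scale. The second smallest scale plays a related role in error bounds for heteroscedastic normal samples (Chierichetti et al., 2014).

## 3. Posterior distributions as Markov transition probabilities

Write $\mathbb E=\int E_\theta[\,\cdot\,]\,d\theta$. Under this $\sigma$-finite measure, $X$ has density $M_n$, and $\theta$ given $X$ has law $\Pi_X$. Thus
$$\mathcal E_n(g)=\min_c\mathbb E\,(g(\theta)-c(X))^2,\tag{4}$$
with the minimum attained at $c(x)=\Pi_xg$.

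If $\theta'\sim\Pi_X$, then $\xi_1'=X_1-\theta'$ is a conditionally independent copy of $\xi_1$ given $Z$. The step of the $n$-sample walk is $\xi_1-\xi_1'$. By Plancherel's theorem,
$$\mathcal E_n(g)=\int|\tilde g|^2\psi_n\,dt,\qquad \psi_n(t)=1-Ee^{i\langle t,\xi_1-\xi_1'\rangle}=\min_hE\big|e^{i\langle t,\xi_1\rangle}-h(Z)\big|^2.\tag{5}$$
The step has a density, so $\psi_n$ is bounded away from zero outside every neighborhood of the origin. By the criterion of Chung and Fuchs (1951), the walk is recurrent if and only if
$$\int_{|t|<1}\frac{dt}{\psi_n(t)}=\infty.\tag{6}$$
The last expression in (5) shows that $\psi_{n+1}\le\psi_n$. The walk is therefore recurrent exactly when $n\ge n_0$.

The next two lemmas connect these walks to the decision problem.

**Lemma 3.1.** *Suppose that the $k$-sample walk is recurrent and that $\Delta_n(\pi)\le C\,\mathcal E_k(\sqrt\pi)$ for all integrable $\pi$. Then $\hat p_n$ is admissible.*

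**Lemma 3.2.** *If the $n$-sample walk is transient, some predictive density has smaller risk than $\hat p_n$ at every $\theta$.*

*Proofs.* See Appendices B and C. ∎

Like the construction of Li and Komaki (2026), the proof of Lemma 3.2 combines a Markov potential with Jensen's inequality. As no sufficiency reduction is available, the potential is built on the space of samples.

To prove transience we need lower bounds on $\psi_n$. They come from pairs of error vectors with the same differences. Let $P(\xi)=\prod_{i\le n}f(\xi_i)$.

**Lemma 3.3.** *Suppose that $\sigma(\xi)=(\xi_1-z(\xi),\dots,\xi_n-z(\xi))$ preserves Lebesgue measure. Then*
$$2\psi_n(t)\ge\int\min\{P(\xi),P(\sigma\xi)\}\,\big(1-\cos\langle t,z(\xi)\rangle\big)\,d\xi.\tag{7}$$
*If $f$ is symmetric, then $\psi_2\ge\psi_1/2$. If $f$ is unimodal and $n\ge2$, then $\psi_n(t)\gtrsim K(|t|)$.*

*Proof.* See Appendix D. ∎

The factor $1/2$ also follows from the maximal correlation bound of Dembo, Kagan and Shepp (2001).

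**Example 1** (Normal distribution). For $N(\theta,I)$, the step is $N(0,2I/n)$. The sample size only rescales the walk and has no effect on recurrence.

**Example 2** (Bivariate Cauchy distribution). Near the origin, $\psi_1(t)\asymp\psi_2(t)\asymp|t|$, while Theorem 2.5 gives $\psi_3(t)\asymp|t|^2\log(1/|t|)$. The third observation makes (6) hold, although the integral diverges only at an iterated logarithmic rate.

The intuition is as follows. If $n-1$ errors are large and far apart, the sample consists of $n$ isolated points, and the posterior cannot tell which of them lies near $\theta$. If two errors are small, the close pair locates $\theta$.

## 4. Entropy inequalities for the Kullback–Leibler risk

The upper bounds on $\Delta_n(g^2)$ are proved in two steps:

1. We approximate $g(\theta)$ by one of $n$ numbers computed from the sample. The error of this approximation remains small when it is weighted by the KL loss.
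2. We bound the cost of not knowing which of the $n$ numbers to use.

Let $L=\mathsf{KL}(p_\theta\,\|\,\hat p_n(\cdot\mid X))$. By equivariance, $L$ depends only on $\xi_1,\dots,\xi_n$.

**Lemma 4.1.** *For $w\ge0$, $\mathcal H_x(w)\le\operatorname{Ent}_{\Pi_x}(w)$. If $g,w_1,w_2\ge0$ are functions of $\theta$, $c\ge0$ is a constant, and $(g-c)^2\le w_1+w_2$, then*
$$\mathcal H_x(g^2)\le\Pi_x[w_1(L+3)]+\operatorname{Ent}_{\Pi_x}(w_2)+3\,\Pi_xw_2 .$$

**Lemma 4.2.** *We have $EL\le mR_1+1$. If $n\ge2$ and $A_1,\dots,A_n\ge0$ are functions of $\xi_1,\dots,\xi_n$ such that $A_i$ does not depend on $\xi_i$ and $EA_i\le a$, then*
$$E\big[(L+3)\min_iA_i\big]\le(mR_1+n+3)\,a.$$

*Proofs.* See Appendix E. ∎

*Proof of Theorem 2.2.* Let $g=\sqrt\pi$, $c=\Pi_xg$ and $c_i=\Pi_{x_{-i}}g$. Apply Lemma 4.1 with
$$w_1=2\min_i(g-c_i)^2,\qquad w_2=2\sum_i(c_i-c)^2.$$
Since $w_2$ does not depend on $\theta$, its entropy vanishes.

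Put $A_i=(g(\theta)-c_i)^2$, so that $\mathbb EA_i=\mathcal E_{n-1}(g)$. Jensen's inequality gives $(c_i-c)^2\le\Pi_xA_i$, and hence $\mathbb Ew_2\le2n\,\mathcal E_{n-1}(g)$. For fixed $\theta$, the $A_i$ have a common mean and $A_i$ does not depend on $\xi_i$. Applying Lemma 4.2 and integrating over $\theta$ yields
$$\mathbb E[w_1(L+3)]\le2(mR_1+n+3)\,\mathcal E_{n-1}(g).$$
The theorem follows from (1). ∎

*Proof of Theorem 2.3.* For $n<n_0$, Lemma 3.2 gives inadmissibility. For $n\ge n_0+1$, the $(n-1)$-sample walk is recurrent, so Theorem 2.2 and Lemma 3.1 give admissibility. Either outcome at $n=n_0$ gives the assertion. ∎

*Proof of Theorem 2.4.* The one-sample walk has step density $q$. If it is recurrent, Theorem 2.3 gives $n^*\le2$. If it is transient, so is the two-sample walk, because $\psi_2\ge\psi_1/2$. Lemma 3.2 then applies.

If $f$ is symmetric and infinitely divisible with characteristic function $e^{-\Psi}$, then $\psi_1=1-e^{-2\Psi}$. So (6) for $n=1$ is equivalent to $\int_{|t|<1}dt/\Psi(t)=\infty$. This is the recurrence criterion for the Lévy process (Sato, 1999, Section 37). ∎

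For unimodal $f$ we use the numbers $g(x_1),\dots,g(x_n)$ instead. Let $J$ be the index of the observation nearest to $\theta$, and let $\beta_j(x)=\Pi_x(J=j)$.

**Lemma 4.3.** *Let $f$ be unimodal and $n\ge2$. There is a measurable index $k(x)$ such that, for every real $g\in L^2(\mathbb R^d)$,*
$$\int\sum_j\beta_j(x)^{2/3}\big(g(x_j)-g(x_{k(x)})\big)^2M_n(x)\,dx\lesssim\mathcal K(g).$$

*Proof.* See Appendix F. ∎

*Proof of Theorem 2.5.* Lemma 3.3 gives $\mathcal K(g)\lesssim\mathcal E_n(g)$. For the upper bounds, put
$$c=g(x_{k(x)}),\qquad w_1=2(g(\theta)-g(x_J))^2,\qquad w_2=2(g(x_J)-c)^2,$$
so that $(g-c)^2\le w_1+w_2$. By Plancherel's theorem,
$$D_g(z):=\int(g(\theta+z)-g(\theta))^2d\theta\le4\int|\tilde g(t)|^2\,\omega(|t||z|)\,dt.\tag{8}$$
Both $J$ and $L$ depend only on the errors, so $\mathbb E[w_1(L+3)]=2E[D_g(\xi_J)(L+3)]$. Moreover, $\omega(|t||\xi_J|)=\min_iA_i$, where $A_i=\omega(|t|\min_{j\ne i}|\xi_j|)$ has mean $K(|t|)$. By (8) and Lemma 4.2,
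$$\mathbb Ew_1\lesssim\mathcal K(g),\qquad \mathbb E[w_1(L+3)]\lesssim(1+mR_1)\,\mathcal K(g).$$

Next, $\beta\log(1/\beta)+3\beta\le3\beta^{2/3}$ on $[0,1]$. Subadditivity of entropy therefore gives
$$\operatorname{Ent}_{\Pi_x}(w_2)+3\,\Pi_xw_2\le6\sum_j\beta_j(x)^{2/3}(g(x_j)-c)^2.$$
By Lemma 4.3, the integral of the right side against $M_n$ is $\lesssim\mathcal K(g)$. Now (4) gives $\mathcal E_n(g)\le\mathbb E[w_1+w_2]\lesssim\mathcal K(g)$. For $g=\sqrt\pi$, Lemma 4.1 and (1) give $\Delta_n(\pi)\lesssim(1+mR_1)\mathcal K(g)$. This proves (2).

Lemmas 3.1 and 3.2 now show that admissibility is equivalent to (6). Since $\psi_n$ and $K(|\cdot|)$ are even and continuous, (2) implies $\psi_n(t)\asymp K(|t|)$. Polar coordinates and the substitution $r=1/|t|$ turn (6) into (3). ∎

*Proofs of the corollaries.* All the densities concerned are bounded and unimodal and have a logarithmic moment, so (A) holds.

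In Corollary 2.1, $T(r)\asymp r^{-\alpha}$ at infinity. Put $\kappa=(n-1)\alpha$. The inner integral in (3) has order $r^{2-\kappa}$, $\log r$ or $1$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. Thus (3) holds exactly when $d\le\min\{2,\kappa\}$.

In Corollary 2.2, $T(r)=\log^{-2}(e+r)$. The inner integral is at least $r^2T(r)^{n-1}/2$, so (3) fails for every $n\ge2$.

In both cases, inadmissibility at $n=2$ implies inadmissibility at $n=1$, by Theorem 2.3. ∎

## 5. Discussion

### 5.1. The test for infinitely divisible distributions

Suppose that $f$ is unimodal and infinitely divisible, with Gaussian covariance $A$ and Lévy measure $\nu$. Put $N(r)=\nu\{|x|>r\}$. Then the inner integral in (3) can be replaced by
$$1+\int_1^r sN(s)^{n-1}ds,\tag{9}$$
so the critical sample size of a transient model can be read from its Lévy measure.

Indeed, changing the sign of one jump longer than $r$ shows that $T(r)\ge\frac12(1-e^{-N(r)})$. This gives one side of the comparison. For the other, separating the jumps longer than $r$ gives
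$$2\int_0^rsT(s)\,ds=E\min\{|\xi_1|^2,r^2\}\le\operatorname{tr}A+2\int_0^rsN(s)\,ds.$$
Let $\bar N$ equal $1$ on $(0,1]$ and $N$ on $(1,\infty)$. Then $\int_0^rsT\le C\int_0^rs\bar N$ for all $r>0$, which settles $n=2$. Since $T$ is nonincreasing, we also have $T(r)\le 2Cr^{-2}\int_0^rs\bar N$. For $n\ge3$, Hardy's inequality in $L^{n-1}$, applied in the variable $s^2$, now bounds $\int_0^rsT^{n-1}$ by a multiple of (9).

### 5.2. The roles of symmetry and unimodality

**Comparable densities.** Theorem 2.5 extends to densities satisfying $a^{-1}f_0\le f\le af_0$ with $f_0$ unimodal, with constants that also depend on $a$. The lower bound transfers by the minimum formula in (5). For the upper bound, replace $f$ by $af_0$ in the weights $W_j$ of Appendix F. Hence Corollary 2.1 covers every stable law on the line with $\alpha<2$ that is not totally skewed.

**Symmetry cannot be dropped from Theorem 2.4.** Let $f$ be a positive stable density of index $\alpha<1$, and suppose that $n\alpha>1$. Then $\eta=\min_{i\le n}\xi_i$ has finite mean. Take $\pi(\theta)=e^{-\lambda|\theta|}$. By Lemma 4.1 and (P1) in Appendix A, with $s=\pi(\min_ix_i)$,
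$$\Delta_n(\pi)\le E\int\pi(\theta)\log\frac{\pi(\theta)}{\pi(\theta+\eta)}\,d\theta=\frac2\lambda E\big[e^{-\lambda\eta}-1+\lambda\eta\big]\le E\min\{2\eta,\lambda\eta^2\}.$$
This tends to zero as $\lambda\downarrow0$, so $\hat p_n$ is admissible by Lemma 2.1. For $1/2<\alpha<1$, two observations thus suffice for the one-sided law, while every two-sided stable law of the same index needs three.

**Unimodality cannot be dropped from Theorem 2.5.** Fix $0<\alpha<1$. Let $f$ be proportional to $(1+|a|)^{-\alpha}$ on $[a-\frac14,a+\frac14]$ for $a\in\{0,\pm2,\pm4,\pm8,\dots\}$, and zero elsewhere. This density is symmetric, satisfies (A), and has $T(r)\asymp r^{-\alpha}$.

Use (7) with the constant shift $z=2^k$, where $1\le2^k|t|\le2$. Restrict the integral to the box on which the first $\lfloor n/2\rfloor$ errors are within $\frac14$ of $2^k$ and the others are within $\frac14$ of $0$. This gives $\psi_n(t)\gtrsim|t|^{\alpha\lceil n/2\rceil}$ for small $t$. Hence $n^*\ge2\lceil1/\alpha\rceil-1$. For small $\alpha$, this is nearly twice the value for a unimodal law with the same tails.

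For general $f$, Theorem 2.3 does not decide the single sample size $n=n_0$. For unimodal $f$, the only case that we leave undecided is one observation with a recurrent walk.

# Supplementary Material

## Appendix A. Preliminaries

We use the following standard facts.

**(P1)** For integrable $U\ge0$, $\operatorname{Ent}(U)=\inf_{s>0}E[U\log(U/s)-U+s]$. Entropy is convex and positively homogeneous, hence subadditive.

**(P2)** *Rothaus's lemma* (Bakry, Gentil and Ledoux, 2014, Lemma 5.1.4). For square integrable $U$ and real $c$,
$$\operatorname{Ent}((U+c)^2)\le\operatorname{Ent}(U^2)+2EU^2.$$

**(P3)** *The Loomis–Whitney inequality for product measures* (Finner, 1992). Let $n\ge2$, let $\xi_1,\dots,\xi_n$ be independent, and let $A_i\ge0$ be a function of them that does not depend on $\xi_i$. Then
$$E\prod_iA_i^{1/(n-1)}\le\prod_i(EA_i)^{1/(n-1)}.$$

**(P4)** *The Efron–Stein inequality* (Efron and Stein, 1981). For i.i.d. $X_i$ and a permutation invariant, square integrable $\phi$,
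$$\operatorname{Var}\phi(X_1,\dots,X_n)\le\tfrac n2\,E\big(\phi(X_1,\dots,X_n)-\phi(X_2,\dots,X_{n+1})\big)^2.$$

## Appendix B. Proofs of Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* Let $\hat p'$ dominate $\hat p_n$, strictly at $\theta_0$, and put $\bar p=(\hat p_n+\hat p')/2$. Both risks are finite, so both densities are almost surely positive and finite under every $\theta$. Put $h=\log\big(\bar p/\sqrt{\hat p_n\hat p'}\big)\ge0$ where they are, and $h=0$ elsewhere. Then
$$R(\theta,\hat p_n)-R(\theta,\bar p)=\tfrac12\{R(\theta,\hat p_n)-R(\theta,\hat p')\}+E_\theta h\ge E_\theta\min\{1,h\}.$$
The right side is positive at $\theta_0$. It is continuous in $\theta$, because translation is continuous in $L^1$. It therefore exceeds some $\varepsilon>0$ on a ball $B$. Integrate against $\pi$, and use the fact that $\hat p_n^\pi$ minimizes the Bayes risk. ∎

*Proof of Lemma 3.1.* Suppose that $\hat p_n$ is inadmissible. Lemma 2.1, the Cauchy–Schwarz inequality and $\mathcal E_k(|g|)\le\mathcal E_k(g)$ give
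$$\Big(\int_Bg\Big)^2\le C'\mathcal E_k(g)\qquad\text{for all real }g\in L^2(\mathbb R^d).$$
Let $b=1_B$, and choose $\tilde g=\tilde b/(\lambda+\psi_k)$ with $\lambda>0$. Then
$$\int_Bg=I_\lambda:=\int\frac{|\tilde b|^2}{\lambda+\psi_k}\,dt,\qquad \mathcal E_k(g)\le I_\lambda.$$
Thus $I_\lambda\le C'$. Since $\tilde b$ is continuous and $\tilde b(0)\ne0$, letting $\lambda\downarrow0$ contradicts (6). ∎

## Appendix C. Proof of Lemma 3.2

Let $\mu(dx)=M_n(x)\,dx$. For a permutation invariant function $\phi$ of the sample, define
$$\bar\phi(x,y_1)=\frac1n\sum_i\phi(x_{-i},y_1),\qquad Q\phi(x)=\int\bar\phi(x,y_1)\,\hat p_n(y\mid x)\,dy.$$
For permutation invariant $\chi$ and $\phi$, exchangeability gives
$$\langle\chi,Q\phi\rangle_\mu=\mathbb E[\chi(X_1,\dots,X_n)\,\phi(X_2,\dots,X_{n+1})].$$
So $Q$ is a self-adjoint Markov contraction on the permutation invariant functions in $L^2(\mu)$.

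For such a function $\phi$, the function $g(\theta)=E_\theta\phi(X)$ belongs to $L^2(\mathbb R^d)$. By (4) and (P4),
$$\mathcal E_n(g)\le\int\operatorname{Var}_\theta\phi(X)\,d\theta\le n\,\langle\phi,(I-Q)\phi\rangle_\mu .$$
Let $b$ be the standard normal density, and put $v(x)=\Pi_xb$. Then $v>0$ and $v\in L^2(\mu)$. Transience means that $C_b=\int|\tilde b|^2/\psi_n<\infty$. Hence
$$\langle v,\phi\rangle_\mu^2=\Big(\int bg\Big)^2\le C_b\,\mathcal E_n(g)\le nC_b\,\langle\phi,(I-Q)\phi\rangle_\mu .$$

Apply this to $\phi_\lambda=\sum_{j\ge0}(1+\lambda)^{-j-1}Q^jv$, which solves $(\lambda+I-Q)\phi_\lambda=v$. We obtain $\langle v,\phi_\lambda\rangle_\mu\le nC_b$. Letting $\lambda\downarrow0$ shows that $G=\sum_{j\ge0}Q^jv$ is finite $\mu$-a.e. It follows that $QG=G-v<G$ $\mu$-a.e.

Now take $\phi=2-(1+G)^{-1}$, which has values in $[1,2]$. It is a strictly increasing concave function of $G$, so $Q\phi<\phi$ $\mu$-a.e. Define the predictive density
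$$\hat p^*(y\mid x)=\hat p_n(y\mid x)\,\frac{\bar\phi(x,y_1)}{Q\phi(x)}.$$
By concavity of the logarithm and exchangeability,
$$R(\theta,\hat p_n)-R(\theta,\hat p^*)=E_\theta\log\frac{\bar\phi(X,X_{n+1})}{Q\phi(X)}\ge E_\theta\log\frac{\phi(X)}{Q\phi(X)}>0.$$
The last inequality holds for every $\theta$, because the law of $X$ under $\theta$ is absolutely continuous with respect to $\mu$. ∎

## Appendix D. Proof of Lemma 3.3

Let $h$ attain the minimum in (5). The map $\sigma$ preserves both $Z$ and Lebesgue measure, so
$$2\psi_n(t)=\int\Big\{P(\xi)\big|e^{i\langle t,\xi_1\rangle}-h(Z)\big|^2+P(\sigma\xi)\big|e^{i\langle t,\xi_1-z(\xi)\rangle}-h(Z)\big|^2\Big\}d\xi.$$
The inequality $|a-h|^2+|b-h|^2\ge|a-b|^2/2$ gives (7).

**Symmetric densities.** Take $z=\xi_1+\xi_2$. Then $\sigma$ is a linear involution, so it preserves Lebesgue measure. It sends $(\xi_1,\xi_2)$ to $(-\xi_2,-\xi_1)$. Therefore
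$$\min\{P(\xi),P(\sigma\xi)\}\ge f(\xi_1)f(\xi_2)\prod_{i\ge3}\min\{f(\xi_i),f(\xi_i-z)\}.$$
Put $e(z)=\int\min\{f(y),f(y-z)\}\,dy$. Since $\xi_1+\xi_2$ has density $q$,
$$2\psi_n(t)\ge\int q(z)\,e(z)^{n-2}\,(1-\cos\langle t,z\rangle)\,dz.\tag{10}$$
For $n=2$, the right side is $\psi_1(t)$.

**Unimodal densities.** Here $e(z)=P(|\xi^{(1)}|>|z|/2)$, where $\xi^{(1)}$ is the first coordinate of $\xi_1$. The density $q$ is unimodal, being a convolution of unimodal densities. So $qe^{n-2}$ is a mixture of indicators of centered balls. Every such ball $B$ satisfies
$$\int_B(1-\cos\langle t,z\rangle)\,dz\gtrsim\int_B\omega(|t||z|)\,dz,$$
because the characteristic function $u$ of the uniform law on the unit ball satisfies $1-u(t)\gtrsim\omega(|t|)$. Thus (10) yields
$$\psi_n(t)\gtrsim E\big[e(\xi_1+\xi_2)^{n-2}\,\omega(|t||\xi_1+\xi_2|)\big].$$

Condition on $|\xi_2|=r$, and restrict to the event $|\xi_1|\le r/2$. By unimodality, this event has probability at least $2^{-d}(1-T(r))$. On it, $r/2\le|\xi_1+\xi_2|\le3r/2$. By spherical symmetry,
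$$e(\xi_1+\xi_2)\ge P(|\xi^{(1)}|>3r/4)\gtrsim T(r).$$
Consequently
$$\psi_n(t)\gtrsim E\big[(1-T(|\xi_2|))\,T(|\xi_2|)^{n-2}\,\omega(|t||\xi_2|)\big]=\frac{E\,\omega(|t|\varrho')}{n(n-1)},$$
where $\varrho'$ is the second smallest of $|\xi_1|,\dots,|\xi_n|$. Since $\varrho'\ge\varrho$, we obtain $\psi_n(t)\gtrsim K(|t|)$. ∎

## Appendix E. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Work under the probability measure $\Pi_x(d\theta)\,p_\theta(y)\,dy$, so that $\mathcal H_x(w)=\operatorname{Ent}(E[w\mid Y])$. Jensen's inequality gives $\mathcal H_x(w)\le\operatorname{Ent}_{\Pi_x}(w)$.

If $\Pi_xw=1$, convexity of the KL divergence gives
$$\mathcal H_x(w)=\mathsf{KL}\Big(\int w(\theta)\,p_\theta\,\Pi_x(d\theta)\,\Big\|\,\hat p_n(\cdot\mid x)\Big)\le\Pi_x[wL].$$
By homogeneity, $\mathcal H_x(w)\le\Pi_x[wL]$ for every integrable $w\ge0$.

Let $G=(E[g^2\mid Y])^{1/2}$, $W=E[w_1+w_2\mid Y]$ and $s=EW$. We may assume $0<s<\infty$. Minkowski's inequality gives $(G-c)^2\le W$. The function $\Phi(u)=u\log(u/s)-u+s$ is convex and nonnegative, so $\Phi((G-c)^2)\le\Phi(0)+\Phi(W)$. By (P1),
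$$\operatorname{Ent}((G-c)^2)\le s+\operatorname{Ent}(W).$$
Now (P2) and subadditivity give
$$\mathcal H_x(g^2)=\operatorname{Ent}(G^2)\le\operatorname{Ent}(W)+3s\le\mathcal H_x(w_1)+\mathcal H_x(w_2)+3s.$$
Finally, use $\mathcal H_x(w_1)\le\Pi_x[w_1L]$ and $\mathcal H_x(w_2)\le\operatorname{Ent}_{\Pi_x}(w_2)$. ∎

*Proof of Lemma 4.2.* Take $\theta=0$, and write $\xi=(\xi_1,\dots,\xi_n)$. Define
$$\ell(\xi_1)=\mathsf{KL}\big(f\,\|\,q(\cdot-\xi_1)\big),\qquad \Lambda=\frac{\prod_jq(Y_j-\xi_1)}{\hat p_n(Y\mid\xi)},\qquad V=\log^+E[\Lambda\mid\xi].$$
Then $\ell\ge0$ and $E\ell(\xi_1)=R_1$. Jensen's inequality gives $L\le m\,\ell(\xi_1)+V$.

By translation invariance, the denominator of $\Lambda$ is the conditional density of $(Y_j-\xi_1)_{j\le m}$ given $Z$, evaluated at that vector. The numerator is another density evaluated at the same vector. Hence $E\Lambda\le1$, and Markov's inequality gives $P(V>u)\le e^{-u}$ for $u\ge0$. In particular, $EL\le mR_1+1$ and $\|V\|_n\le(n!)^{1/n}\le n$.

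Let $A=\min_iA_i$, so that $EA\le a$. By independence,
$$E[\ell(\xi_1)A]\le E[\ell(\xi_1)A_1]\le R_1a.$$
Since $A^{n/(n-1)}\le\prod_iA_i^{1/(n-1)}$, (P3) gives $\|A\|_{n/(n-1)}\le a$. Hölder's inequality then gives $E[VA]\le na$. Adding these bounds proves the lemma. ∎

## Appendix F. Proof of Lemma 4.3

**Reduction to pairs of observations.** Put $W_j(x)=\prod_{i\ne j}f((x_i-x_j)/2)$, and let $k(x)$ be the least index maximizing $W_j(x)$. On $\{J=j\}$ we have $|x_i-\theta|\ge|x_i-x_j|/2$ for every $i$. Therefore
$$M_n\beta_j\le W_j\int f(x_j-\theta)\,d\theta=W_j.$$
Summing over $j$ gives $M_n\le nW_{k(x)}$, and so
$$M_n\beta_j^{2/3}\le n^{1/3}\,W_j^{2/3}\,W_{k(x)}^{1/3}.$$

Write $[a,b]_s=\min\{a,b\}^{1-s}\max\{a,b\}^s$. By permutation symmetry, the integral $S$ in the lemma satisfies
$$S\lesssim\int[W_1,W_2]_{1/3}\,(g(x_1)-g(x_2))^2\,dx.$$
Substitute $x_2=x_1+2z$ and $x_i=x_1+2y_i$ for $i\ge3$. Then
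$$W_1=f(z)\prod_{i\ge3}f(y_i),\qquad W_2=f(z)\prod_{i\ge3}f(y_i-z).$$
Let $s=1/3$ if $n\le3$, and $s=1/2$ if $n\ge4$. In the latter case use $[a,b]_{1/3}\le\sqrt{ab}$, which factorizes over the $y_i$. In all cases,
$$S\lesssim\int f(z)\,H(z)^{n-2}\,D_g(2z)\,dz,\qquad H(z)=\int[f(y),f(y-z)]_s\,dy.$$
By (8), it remains to prove that, for all $\tau>0$,
$$\int f(z)\,H(z)^{n-2}\,\omega(\tau|z|)\,dz\lesssim K(\tau).\tag{11}$$
For $n=2$ the two sides are equal, so assume $n\ge3$.

**A bound for $H$.** Write $f(r)$ for the radial profile of $f$, and let $|z|=2r$. The integrand of $H$ is invariant under $y\mapsto z-y$. On the half-space $|y|\le|y-z|$, we have $f(y-z)\le\min\{f(r),f(y)\}$. Splitting this half-space at $|y|=r$ gives
$$H(z)\le2f(r)^{1-s}\int_{|y|\le r}f(y)^s\,dy+2T(r).$$
Define
$$\gamma=\frac5{2(n-1)},\qquad F(r)=\sup_{0<u\le r}(u/r)^\gamma\,u^df(u).$$
Then $f(u)\le F(r)\,r^\gamma u^{-d-\gamma}$ for $u\le r$. Moreover, $(d+\gamma)s<d$: for $n=3$ this reads $5/4<2d$, and for $n\ge4$ it follows from $\gamma\le5/6<d$. Integrating the bound on $f^s$ over the ball, we obtain
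$$H(z)\lesssim F(r)+T(r).$$

**Integration.** Use $f(2r)\le f(r)\le r^{-d}F(r)$ and $\omega(2\tau r)\le4\omega(\tau r)$. The left side of (11) is then at most a constant multiple of
$$E\big[T(|\xi_1|)^{n-2}\,\omega(\tau|\xi_1|)\big]+\int_0^\infty F(r)^{n-1}\,\omega(\tau r)\,\frac{dr}r.\tag{12}$$
The first term equals $K(\tau)/(n-1)$.

For the second, unimodality gives $u^df(u)\lesssim P(u/2<|\xi_1|\le u)$. Consequently $(u^df(u))^{n-1}\lesssim P(u/2<\varrho\le u)$. Since $\gamma(n-1)=5/2$,
$$F(r)^{n-1}\lesssim E\big[(\varrho/r)^{5/2}\,1\{\varrho\le r\}\big].$$
For $r\ge\varrho$ we have $\omega(\tau r)\le(r/\varrho)^2\omega(\tau\varrho)$. The second term of (12) is therefore at most a constant multiple of
$$E\Big[\omega(\tau\varrho)\int_\varrho^\infty(\varrho/r)^{1/2}\,\frac{dr}r\Big]=2K(\tau).$$
This proves (11) and the lemma. ∎
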